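# Nonparametric Network Autoregression from a Single Cross Section: Minimax Rates in Continuous Time on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that the response functions of a network autoregression can be estimated without observing any transition. We take the continuous-time limit of the nonparametric model of Yang, Song and Yu and observe each of $N$ nodes once, at a common date in the steady state. The network is known and has bounded degree, and it may contain cycles and reciprocal links. The network and momentum functions have Hölder smoothness $s\ge2$ and satisfy a stability condition. Outside a known interval, each is affine with one unknown slope shared by its two tails. With the unit of time fixed by the noise variance, a convex minimum distance estimator recovers the network function at the rate $N^{-s/(2s+5)}$ and the momentum function at the rate $N^{-s/(2s+3)}$. It uses no instruments, interventions or independent replications. Both rates are minimax on every admissible network. In contrast, no polynomial rate for the network function is attainable from one cross section of the discrete-time model with Gaussian errors.

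Keywords: *Network autoregression, Cross-sectional data, Stationary diffusion, Minimax rate.*

JEL Classification: C14, C31, C32

## 1 Introduction

Network autoregressions describe how outcomes spread along links. Building on the linear model of Zhu et al. (2017), Yang, Song and Yu (n.d.), hereafter YSY, study

$$Y_{it}=\sum_{j=1}^N w_{ij}f_1(Y_{j,t-1})+f_2(Y_{i,t-1})+Z_i^\top\gamma+\epsilon_{it}, \tag{1}$$

where the network function $f_1$ and the momentum function $f_2$ are unknown. They show that a large sparse network can compensate for a short panel. Their estimator regresses outcomes on their lags, so it needs at least two waves.

Many network surveys have only one wave. The usual response is to replace (1) by a simultaneous model and to use neighbors' covariates as instruments (Bramoullé et al., 2009; Hoshino, 2022). We ask whether the dynamic model itself can be learned from one wave, and how accurately.

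There are three obstacles. First, many different drifts can share a stationary law (see, e.g., Liu and Liu, 2025). Second, a nonlinear network function makes the process irreversible, so there is in general no explicit likelihood or pseudo-likelihood. Third, the stationary law is not available to us. We have a single draw from it, in a dimension equal to the sample size. Uniqueness of the parameter for each fixed network is therefore insufficient: the inversion must use only averages over nodes, and it must be stable uniformly in the network.

We overcome these obstacles for the continuous-time limit of (1). The network is known and has bounded degree, and the system is stable. Each function has smoothness $s\ge2$ and a single unknown slope outside a known interval. This class contains linear models as well as smooth threshold and saturation effects. We obtain three results.

1. One estimator attains the rate $N^{-s/(2s+5)}$ for $f_1$ and $N^{-s/(2s+3)}$ for $f_2$. Restricted to a finite-dimensional linear family, it attains $N^{-1/2}$.
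2. Neither nonparametric rate can be improved on any admissible network. Compared with the regression exponent $s/(2s+1)$, losing the time dimension costs two derivatives for $f_1$ and one for $f_2$.
3. Continuous adjustment matters. For (1) with Gaussian errors, the minimax error for $f_1$ from one wave decays no faster than a power of $1/\log N$.

The closest work concerns stationary diffusions observed through independent copies. Dettling et al. (2023) characterize global identifiability of linear drifts. Lorch et al. (2024) propose a kernel criterion for fitting drifts, and Zweig et al. (2025) bound the number of interventions needed in parametric models. Schwank and Drton (2026a) identify and consistently estimate a nonparametric drift on a known acyclic graph, and Schwank and Drton (2026b) study feedback cycles. The drifts of Schwank and Drton (2026a) need not be additive or shared across nodes. We use both features of (1), and in return we allow cycles, need only one draw, and obtain optimal rates.

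Estimation from one configuration has also been studied for Gibbs measures (Chatterjee, 2007), for mean-field gradient systems (Belomestny et al., 2023; Amorino et al., 2025), and for coupling strengths when the coupling function is known (Lampert et al., 2026). We know of no earlier minimax result for one draw from an irreversible system on a sparse network.

Our proof treats high and low frequencies separately. Moment conditions on linked pairs control the error up to a compact operator. To exclude a null direction, we tilt the stationary law far into its tails, show that it is nearly flat there on the logarithmic scale, and apply two trace inequalities. The tilt is only a device of the proof, and the estimator does not use it.

Section 2 presents the model and the estimator. Section 3 gives the convergence rates, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the Appendix.

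**Notation.** We write $|\cdot|$ for the Euclidean norm and $e_i$ for the $i$th unit vector. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For functions, $\|\cdot\|$ is the norm of $L^2(\mathcal I)$, where $\mathcal I=[-R-1,R+1]$. The Hölder space $C^s$ requires the derivatives of order $\lceil s\rceil-1$ to be Hölder continuous with exponent $s+1-\lceil s\rceil$, and $H^m$ is the $L^2$ Sobolev space. Positive constants $c,C$ depend only on the fixed quantities $D,r,L,R,s,\kappa,d_Z$ and the kernel $K$ introduced below. Subscripts indicate further dependence.

## 2 Model and estimation procedure

### 2.1 Model and stability conditions

Let $(a_{ij})$ be a binary adjacency matrix with zero diagonal. Put $n_i=\sum_ja_{ij}$ and $W=(w_{ij})=(a_{ij}/n_i)$. For $\theta=(f_1,f_2,\gamma)$, consider

$$d\mathbb Y_t=b^\theta(\mathbb Y_t)\,dt+\sqrt2\,dB_t,\qquad b_i^\theta(y)=\sum_jw_{ij}f_1(y_j)+f_2(y_i)+Z_i^\top\gamma-y_i, \tag{2}$$

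where $B$ is a standard Brownian motion in $\mathbb R^N$. Each node moves continuously toward the conditional mean in (1). The Euler scheme for (2) with step $\nu$ is model (1) with network function $\nu f_1$, momentum function $(1-\nu)y+\nu f_2(y)$, coefficient $\nu\gamma$ and error variance $2\nu$.

Fix $D,r,L,R\ge1$, $s\ge2$ and $\kappa\in(0,1)$.

**Assumption 1.** *(i) Every node has $n_i\ge1$ and is linked, in either direction, to at most $D$ nodes. (ii) $\|W^m\|\le Dr^m$ for all $m\ge0$. (iii) The covariates $Z_i\in\mathbb R^{d_Z}$ are fixed and have first element 1. They satisfy $|Z_i|\le L$ and $N^{-1}\sum_iZ_iZ_i^\top\succeq L^{-1}I_{d_Z}$.*

Given (i), condition (ii) holds with $r=1$ for every undirected network and with $r=\sqrt D$ for every directed network. Neighborhoods may grow exponentially. The case $Z_i\equiv1$ is allowed.

**Assumption 2.** *(i) For $\ell=1,2$, there are unknown $\rho_\ell,c_\ell$ such that $f_\ell(y)=\rho_\ell y$ for $y\le-R$ and $f_\ell(y)=\rho_\ell y+c_\ell$ for $y\ge R$. (ii) $\|f_\ell\|_{C^s(\mathcal I)}\le L$ and $|\gamma|\le L$. (iii) With $\kappa_1=\sup|f_1'|$ and $\kappa_2=\sup f_2'$, we have $r\kappa_1+\kappa_2\le\kappa$.*

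The zero intercepts on the left tail fix the location of $f_1$ and $f_2$. On undirected networks, (iii) is a one-sided version of the contraction condition of YSY. Let $\Theta$ be the set of parameters satisfying Assumption 2. It is convex, and compact under uniform convergence on $\mathcal I$. Define

$$M=\rho_1W+(\rho_2-1)I_N,\qquad \Gamma=2\int_0^\infty e^{tM}e^{tM^\top}dt.$$

**Proposition 1.** *Under Assumptions 1–2, model (2) has a unique stationary law $\pi_\theta$. Let $\mathbb Y=\mathbb Y_0$ be the stationary solution at time zero, driven by a two-sided Brownian motion.*

*(i) We have $cI_N\preceq\Gamma\preceq CI_N$. The vector $G=\sqrt2\int_{-\infty}^0e^{-tM}dB_t\sim N(0,\Gamma)$ satisfies $\max_i|Y_i-G_i|\le C$.*

*(ii) $\operatorname{Var}F(\mathbb Y)\le C\,\mathbb E|\nabla F(\mathbb Y)|^2$ for every locally Lipschitz $F$ with polynomially bounded gradient.*

The data consist of $W$, the covariates and one vector $\mathbb Y\sim\pi_\theta$.

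**Remark 1.** Multiplying the drift and the noise variance by the same constant only changes the clock, and no cross section can detect this. The factor $\sqrt2$ in (2) is therefore a normalization. If the noise variance is an unknown $\sigma^2$, the estimand is $2/\sigma^2$ times the drift. The inequality $r\kappa_1+\kappa_2<1$ is unaffected by this rescaling.

### 2.2 Minimum distance estimation

Let $\mathcal L_\theta=\Delta+b^\theta\cdot\nabla$. Stationarity gives the moment conditions $\mathbb E\,\mathcal L_\theta\Phi(\mathbb Y)=0$ of Hansen and Scheinkman (1995). They are affine in $\theta$. We use two families of test functions.

The first family uses linked pairs. Take $K\in C_c^\infty(-1,1)$ with $\int K=1$ and $\int t^jK(t)dt=0$ for $1\le j\le\lceil s\rceil$. Put $K_\delta=\delta^{-1}K(\cdot/\delta)$ and

$$\delta_1=N^{-1/(2s+5)},\quad \delta_2=N^{-1/(2s+3)},\quad g_{1,x}(t)=K_{\delta_1}(x-t),\quad g_{2,x}(t)=\int_{-\infty}^{x-t}K_{\delta_2}.$$

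For $\ell\in\{1,2\}$, $\omega\in\{1,\tanh\}$ and $x\in\mathcal I$, define

$$\Phi_{\ell,\omega,x}(y)=N^{-1}\sum_{i,j}w_{ij}\,\omega(y_i)\,g_{\ell,x}(y_j).$$

The second family pools nodes with similar surroundings. Let $\mathcal N(i;m)$ be the set of nodes within distance $m$ of $i$, ignoring directions. Nodes $i$ and $i'$ have the same *$m$-type* if some bijection $\mathcal N(i;m)\to\mathcal N(i';m)$ maps $i$ to $i'$, preserves directed links, and preserves the covariates rounded down to multiples of $2^{-m}$. There are at most $C_m$ types. Within each type $\mathcal C$, use such bijections to order the coordinates consistently, and define

$$\Psi_{\mathcal C,\xi}(y)=N^{-1}\sum_{i\in\mathcal C}\exp\big(\mathrm i\,\xi^\top y_{\mathcal N(i;m)}\big).$$

For a linear functional $\mathcal M$ of test functions, let $[\![\mathcal M]\!]_m^2$ be the sum over $m$-types of the mean of $|\mathcal M(\Psi_{\mathcal C,\xi})|^2$ for standard normal $\xi$. This is a neighborhood version of the criterion of Lorch et al. (2024). Put

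$$[\![\mathcal M]\!]^2=\sum_{\ell,\omega}\delta_\ell^{-2s}\int_{\mathcal I}\mathcal M(\Phi_{\ell,\omega,x})^2dx+N\sum_{m\ge1}e^{-m^2}[\![\mathcal M]\!]_m^2 .$$

With $\widehat{\mathcal M}_\theta(\Phi)=\mathcal L_\theta\Phi(\mathbb Y)$, the estimator is any measurable solution of

$$\widehat\theta=(\widehat f_1,\widehat f_2,\widehat\gamma)\in\arg\min_{\theta\in\Theta}[\![\widehat{\mathcal M}_\theta]\!]^2 . \tag{3}$$

This minimizes a convex quadratic function over a convex set. It does not require computing or simulating $\pi_\theta$.

## 3 Asymptotic properties

**Theorem 1.** *Let Assumption 1 hold, and let $\mathbb Y$ be one draw from the stationary law of (2).*

*(i) The estimator (3) satisfies*

$$\sup_{\theta\in\Theta}\mathbb E\|\widehat f_1-f_1\|^2\le CN^{-2s/(2s+5)},\qquad \sup_{\theta\in\Theta}\mathbb E\big(\|\widehat f_2-f_2\|^2+|\widehat\gamma-\gamma|^2\big)\le CN^{-2s/(2s+3)} .$$

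*(ii) Let $\mathcal V$ be the span of finitely many fixed elements of $\Theta$. If $\theta\in\Theta\cap\mathcal V$ and (3) is minimized over $\Theta\cap\mathcal V$, all three mean squared errors are at most $C_{\mathcal V}/N$.*

The constants are uniform over all networks satisfying Assumption 1. No rank, completeness or eigenvalue condition is imposed on the stationary law. The required invertibility is proved in Lemmas 4 and 5. Part (ii) covers the linear specification and splines with fixed knots.

**Remark 2.** Theorem 1 gives a consistent test of linearity from one wave. Reject when the $L^2(\mathcal I)$ distance from $\widehat f_\ell$ to the functions $y\mapsto\rho y$ exceeds $\delta_\ell^s\log N$. By Markov's inequality, the size tends to zero, and the power tends to one uniformly over alternatives in $\Theta$ at distance at least $2\delta_\ell^s\log N$. We do not claim that this separation is optimal.

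## 4 Lower bounds

The next result holds for each network separately. Infima are taken over all estimators.

**Theorem 2.** *For every network and covariates satisfying Assumption 1 with $N\ge C$, and for one draw from the stationary law of (2),*

$$\inf_{\tilde f_1}\sup_{\theta\in\Theta}\mathbb E\|\tilde f_1-f_1\|^2\ge cN^{-2s/(2s+5)},\qquad \inf_{\tilde f_2}\sup_{\theta\in\Theta}\mathbb E\|\tilde f_2-f_2\|^2\ge cN^{-2s/(2s+3)} .$$

The proof explains the exponents. Near $\theta=0$, the momentum function enters $\log\pi_\theta$ through its first antiderivative. The network function enters through $-\sum_{i,j}w_{ij}y_iq(y_j)$, where $q''-yq'-q=f_1$, so it is integrated twice.

In discrete time, a full Gaussian shock separates the last use of $f_1$ from the observation. This removes much more information.

**Theorem 3.** *Let Assumption 1 hold with $N\ge C$. Suppose that we observe one draw from the stationary law of (1), with i.i.d. $N(0,1)$ errors and with $f_2=0$ and $\gamma=0$ known. Then*

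$$\inf_{\tilde f_1}\sup_{(f_1,0,0)\in\Theta}\mathbb E\|\tilde f_1-f_1\|^2\ge c(\log N)^{-4s-2}.$$

## 5 Conclusion

Under Assumptions 1–2, one steady-state cross section determines the response functions of a continuous-time network autoregression at polynomial rates, and we have found the exact exponents. The constant in Theorem 1 comes from a compactness argument and is not explicit, so the theorem does not indicate how large $N$ must be in practice. Adaptation to unknown smoothness, limit distributions, growing degrees and more general tails remain open.

## References

Amorino, C., Belomestny, D., Pilipauskaitė, V., Podolskij, M. and Zhou, S.-Y. (2025), 'Polynomial rates via deconvolution for nonparametric estimation in McKean–Vlasov SDEs', *Probability Theory and Related Fields*.

Belomestny, D., Pilipauskaitė, V. and Podolskij, M. (2023), 'Semiparametric estimation of McKean–Vlasov SDEs', *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **59**(1), 79–96.

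Bramoullé, Y., Djebbari, H. and Fortin, B. (2009), 'Identification of peer effects through social networks', *Journal of Econometrics* **150**(1), 41–55.

Chatterjee, S. (2007), 'Estimation in spin glasses: A first step', *The Annals of Statistics* **35**(5), 1931–1946.

Dettling, P., Homs, R., Améndola, C., Drton, M. and Hansen, N. R. (2023), 'Identifiability in continuous Lyapunov models', *SIAM Journal on Matrix Analysis and Applications* **44**(4), 1799–1821.

Gilbarg, D. and Trudinger, N. S. (2001), *Elliptic Partial Differential Equations of Second Order*, Springer.

Hansen, L. P. and Scheinkman, J. A. (1995), 'Back to the future: Generating moment implications for continuous-time Markov processes', *Econometrica* **63**(4), 767–804.

Hoshino, T. (2022), 'Sieve IV estimation of cross-sectional interaction models with nonparametric endogenous effect', *Journal of Econometrics* **229**(2), 263–275.

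Lampert, M., Grün, D. and Scholtes, I. (2026), 'Single-snapshot inference of network couplings from universal dynamics at relative equilibrium'. *arXiv*: 2607.18977.

Liu, H. and Liu, Z. (2025), 'Inversions of stochastic processes from ergodic measures of nonlinear SDEs'. *arXiv*: 2512.01307.

Lorch, L., Krause, A. and Schölkopf, B. (2024), 'Causal modeling with stationary diffusions', *Proceedings of AISTATS*.

Ma, Y.-A., Chen, T. and Fox, E. B. (2015), 'A complete recipe for stochastic gradient MCMC', *Advances in Neural Information Processing Systems* **28**.

Nualart, D. (2006), *The Malliavin Calculus and Related Topics*, 2nd edn, Springer.

Schwank, R. and Drton, M. (2026a), 'Non-parametric recovery of causal diffusion mechanisms from steady-state observations'. *arXiv*: 2606.30467.

Schwank, R. and Drton, M. (2026b), 'Fingerprints of feedback cycles in stationary diffusions'. *arXiv*: 2611.11288.

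Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.

Wang, F.-Y. (2014), 'Integration by parts formula and shift Harnack inequality for stochastic equations', *The Annals of Probability* **42**(3), 994–1019.

Yang, Z., Song, X. and Yu, J. (n.d.), 'Nonparametric network vector autoregression', manuscript.

Zhu, X., Pan, R., Li, G., Liu, Y. and Wang, H. (2017), 'Network vector autoregression', *The Annals of Statistics* **45**(3), 1096–1123.

Zweig, A., Lin, Z., Azizi, E. and Knowles, D. A. (2025), 'Towards identifiability of interventional stochastic differential equations'. *arXiv*: 2505.15987.

# Appendix

## A Some Lemmas

Assumptions 1–2 hold throughout, and $b=b^\theta$ is the true drift. We use Proposition 1, whose proof in Section B.1 does not depend on this section. In particular, the $Y_i$ are uniformly sub-Gaussian. Put $\psi(t)=(1-t^2)_+^3$.

We also use an integration by parts formula of the kind given by Wang (2014). For $0<\varepsilon\le1$ and continuously differentiable $\phi$ that is bounded with bounded gradient,

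$$\mathbb E\,\partial_i\phi(\mathbb Y)=\mathbb E[\phi(\mathbb Y)\Xi_i],\qquad \Xi_i=\frac1{\sqrt2}\int_{-\varepsilon}^0\Big(\frac{e_i}{\varepsilon}-\Big(1+\frac t\varepsilon\Big)\partial_ib(\mathbb Y_t)\Big)^{\!\top}dB_t. \tag{A.1}$$

To see this, perturb $dB_t$ in the direction of the adapted integrand of $\Xi_i$. The linearized equation has the solution $(1+t/\varepsilon)e_i$, which equals $e_i$ at time zero. Malliavin duality (Nualart, 2006, Section 1.3) then gives (A.1). Since $|\partial_ib|\le C$, the quadratic variation of $\Xi_i$ is at most $C/\varepsilon$.

**Lemma 1.** *For every $k$ and every set $S$ of at most $k$ nodes, $\mathbb Y_S$ has a density $p_S$. Its $C^{5/2}$ norm on the unit ball around $x$ is at most $C_k(1+|x|)^{-k}$. Moreover, $p_S(x)\ge c_k$ for $|x|\le k$.*

*Proof.* Take $\varepsilon=1$, so that the $\Xi_i$ are uniformly sub-Gaussian. By (A.1), $p_S$ exists and $\partial_ip_S=-\mathbb E[\Xi_i\mid\mathbb Y_S=\cdot\,]\,p_S$ weakly. Let $q=2|S|$. For every $n$, Hölder's inequality bounds $(1+|x|^2)^np_S^{1/q}$ in $W^{1,q}(\mathbb R^S)$. Morrey's inequality gives the upper bound with $C^{1/2}$ in place of $C^{5/2}$, for all $S$ and $k$.

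Let $S'$ consist of $S$ and its neighbors. Stationarity gives

$$\Delta p_S=\sum_{i\in S}\partial_i\int b_i\,p_{S'}\,dy_{S'\setminus S}.$$

The local $C^{3/2}$ norms of $b_i$ grow at most linearly. The interior Schauder estimates for the Laplacian (Gilbarg and Trudinger, 2001, Chapter 4) therefore raise $1/2$ to $3/2$ for all $S$. A second application raises it to $5/2$.

For the lower bound, let $\chi_z(y)=\prod_{i\in S}\psi((y_i-z_i)/\varrho)$ with $\varrho\le1/2$, and let $F(z)=\mathbb E\chi_z(\mathbb Y)$. Jensen's inequality, applied to $\exp(c\,\Xi_i^2)$ under the probability $\chi_z\,d\mathbb P/F(z)$, gives

$$|\partial_iF|\le\mathbb E[\chi_z|\Xi_i|]\le CF\sqrt{\log(e/F)}.$$

Thus $\sqrt{\log(e/F)}$ is Lipschitz, uniformly in $\varrho$. By a covering argument, $F(z_0)\ge c_k\varrho^{|S|}$ for some $|z_0|\le C_k$. Hence, for $|z|\le k$,

$$\varrho^{|S|}e^{-C_k\sqrt{\log(1/\varrho)}}\le F(z)\le(2\varrho)^{|S|}\big(p_S(z)+C_k\varrho\big).$$

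A sufficiently small fixed $\varrho$ completes the proof. □

The next lemma is the flatness property mentioned in the introduction. What matters is that the exponent $3/4$ is less than one.

**Lemma 2.** *Let $|S|\le k$, let $\lambda\in\mathbb R^N$ be supported in $S$, and let $|\lambda|\le k$, $|z|\le k$ and $1/k\le\varrho\le1$. Write $\mathbb E_\tau$ for expectation under the probability with density proportional to $e^{\tau\lambda^\top\mathbb Y}$, and put*

$$\chi(y)=\prod_{i\in S}\psi(t_i),\qquad t_i=\big(y_i-\tau(\Gamma\lambda)_i-z_i\big)/\varrho .$$

*For $\tau\ge C_k$, (i) $\mathbb E_\tau|Y_i-\tau(\Gamma\lambda)_i|\le C_k\tau^{3/4}$ for every node $i$; and (ii) $\mathbb E_\tau\chi\ge e^{-C_k\tau}$ and $\mathbb E_\tau|\nabla\chi|\le C_k\tau^{3/4}\,\mathbb E_\tau\chi$.*

*Proof.* Constants here may depend on $k$. Let $\tilde{\mathbb P}$ have density proportional to $e^{\tau\lambda^\top G}$. By Proposition 1(i),

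$$e^{-C\tau}\le d\mathbb P_\tau/d\tilde{\mathbb P}\le e^{C\tau}. \tag{A.2}$$

Under $\tilde{\mathbb P}$, the Brownian motion acquires the drift $\sqrt2\tau e^{-tM^\top}\lambda$ on $t\le0$, and $G\sim N(\tau\Gamma\lambda,\Gamma)$. So $Y_i-\tau(\Gamma\lambda)_i$ is uniformly sub-Gaussian under $\tilde{\mathbb P}$. Splitting its expectation at $\tau^{3/4}$ and using (A.2) proves (i).

Under $\tilde{\mathbb P}$, the variable $\Xi_i$ equals $\tau\lambda_i+O(\tau\varepsilon)$ plus a stochastic integral with quadratic variation at most $C/\varepsilon$. Take $\varepsilon=\tau^{-1/4}$. The exponential martingale inequality and (A.2) give

$$\mathbb E_\tau\big(|\Xi_i-\tau\lambda_i|-C\tau^{3/4}\big)_+\le Ce^{-c\tau^{5/4}}.$$

Formula (A.1) implies $\mathbb E_\tau\partial_i(t_i\chi)=\mathbb E_\tau[t_i\chi\,(\Xi_i-\tau\lambda_i)]$. Direct calculation shows $|\psi'|\le7\psi-(t\psi)'$, so $|\partial_i\chi|\le7\chi/\varrho-\partial_i(t_i\chi)$. Therefore, for every $z$,

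$$\mathbb E_\tau|\nabla\chi|\le C\tau^{3/4}\,\mathbb E_\tau\chi+Ce^{-c\tau^{5/4}}. \tag{A.3}$$

View $F(z)=\mathbb E_\tau\chi$ as a function of $z$. A covering argument under $\tilde{\mathbb P}$, together with (A.2), gives $F(z_0)\ge ce^{-C\tau}$ for some $|z_0|\le C$. The right side of (A.3) bounds $|\nabla F|$. Gronwall's inequality then gives, for $|z|\le k$ and large $\tau$,

$$F(z)\ge e^{-C\tau^{3/4}}F(z_0)-Ce^{-c\tau^{5/4}}\ge e^{-C'\tau}.$$

The last term of (A.3) can now be absorbed, which proves (ii). □

**Lemma 3.** $\mathbb E\sup_{\theta'\in\Theta}[\![\widehat{\mathcal M}_{\theta'}-\mathbb E\widehat{\mathcal M}_{\theta'}]\!]^2\le C$.

*Proof.* Suppose that each coordinate enters at most $k$ of the functions $F_a$. Proposition 1(ii) gives

$$\operatorname{Var}\sum_aF_a(\mathbb Y)\le Ck\sum_a\mathbb E|\nabla F_a(\mathbb Y)|^2. \tag{A.4}$$

Every admissible function can be written as $f(y)=\rho y+\int_{-R}^Rf''(t)(y-t)_+dt$ with $|\rho|,|f''|\le C$. By Minkowski's inequality, it suffices to bound the expected squared seminorm of the centered versions of $\Delta\Phi(\mathbb Y)$ and $v(\mathbb Y)\cdot\nabla\Phi(\mathbb Y)$, uniformly over fixed fields $v$ of the following kind. Each $v_i$ depends only on $\mathcal N(i;1)$, is $C$-Lipschitz, and satisfies $|v_i(0)|\le C$.

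For $\Psi_{\mathcal C,\xi}$, inequality (A.4) bounds the sum of the variances over $m$-types by $C^m(1+|\xi|)^6/N$. The dimension of $\xi$ is at most $(D+1)^m$. This family therefore contributes at most $\sum_me^{-m^2}C^m<\infty$.

For $\Phi_{\ell,\omega,x}$, write $g=g_{\ell,x}$, $\delta=\delta_\ell$ and $n=3-\ell$. We must bound the variance by $C\delta^{-2n-1}/N=C\delta^{2s}$. For terms containing only $g$ or $g'$, this follows from (A.4) and Lemma 1. The remaining term is $F(\mathbb Y)/N$, where

$$F(y)=\sum_jg''(y_j)\bar\omega_j(y),\qquad \bar\omega_j(y)=\sum_iw_{ij}\omega(y_i).$$

Applying (A.4) directly would lose a derivative, so we smooth first. Let $\zeta_t$ solve $\partial_t\zeta_t=\zeta_t''$ with $\zeta_0=g''$, and put $F_t=\sum_j\zeta_t(y_j)\bar\omega_j$. Since $\bar\omega_j$ does not depend on $y_j$,

$$Q_t:=(\mathcal L_\theta-\partial_t)F_t=\sum_j\big[\zeta_t'(y_j)b_j\bar\omega_j+\zeta_t(y_j)\mathcal L_\theta\bar\omega_j\big].$$

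Itô's formula gives

$$F(\mathbb Y_1)=F_1(\mathbb Y_0)+\sqrt2\int_0^1\nabla F_{1-t}(\mathbb Y_t)^\top dB_t+\int_0^1Q_{1-t}(\mathbb Y_t)\,dt.$$

Apply (A.4) to the first and third terms and the Itô isometry to the second. By Lemma 1, the standard deviation of $F(\mathbb Y)$ is at most

$$C\sqrt N\Big[\|\zeta_1\|_{H^1}+\Big(\int_0^1\|\zeta_t\|_{H^1}^2dt\Big)^{1/2}+\int_0^1\|\zeta_t\|_{H^2}\,dt\Big].$$

Young's inequality, with the derivatives placed on either $K_\delta$ or the heat kernel, gives $\|\zeta_t\|_{H^m}\le C(\delta^2+t)^{-(m+n+1/2)/2}$ for $t\le1$ and $m\le2$. The bracket is thus at most $C\delta^{-n-1/2}$. □

Let $\mathcal H$ be the linear space of triples $h=(h_1,h_2,\eta)$, where $\eta\in\mathbb R^{d_Z}$ and $h_1,h_2$ are continuous functions of the form in Assumption 2(i). Put

$$v_i^h(y)=\sum_jw_{ij}h_1(y_j)+h_2(y_i)+Z_i^\top\eta,\qquad \mathcal R_h(\Phi)=\mathbb E[v^h(\mathbb Y)\cdot\nabla\Phi(\mathbb Y)].$$

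Then $\mathbb E\widehat{\mathcal M}_{\theta'}=\mathcal R_{\theta'-\theta}$. The following lemma excludes null directions, including those that would appear only in the limit of large networks.

**Lemma 4.** *Consider any sequence of networks, covariates and true parameters satisfying Assumptions 1–2. Let $u=(u_1,u_2,\eta)\in\mathcal H$ be fixed, with $u_2$ Lipschitz. If $[\![\mathcal R_u]\!]_m\to0$ for every $m$, then $u=0$.*

*Proof.* Write $v=v^u$. Limits are taken along the sequence, and constants may depend on $u$.

*Step 1: from types to nodes.* Let $\mathcal T_k$ be the set of functions $\phi$ with locally Lipschitz gradient and $|\nabla\phi(y)|+\|\nabla^2\phi(y)\|\le ke^{k|y|}$ almost everywhere. Let $\operatorname{res}_i(m,k)$ be the supremum of $|\mathcal R_u(\phi)|$ over $\phi\in\mathcal T_k$ in the variables $y_{\mathcal N(i;m)}$. We claim that

$$N^{-1}\sum_i\operatorname{res}_i(m,k)\to0\quad\text{for all }m,k. \tag{A.5}$$

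Fix $m'>m+1$ and an $m'$-type $\mathcal C$. Consider the vector measure

$$\mu_{\mathcal C}=N^{-1}\sum_{i\in\mathcal C}\mathbb E\big[v_{\mathcal N(i;m')}\mathbf 1\{\mathbb Y_{\mathcal N(i;m')}\in\cdot\,\}\big].$$

These measures have uniformly sub-Gaussian tails. By hypothesis, the Fourier transform of any weak limit $\mu$ satisfies $\xi^\top\widehat\mu(\xi)\equiv0$, so $\mu$ is divergence free. Truncation and the Arzelà–Ascoli theorem give

$$\sup_{\phi\in\mathcal T_k}\Big|\int\nabla\phi\cdot d\mu_{\mathcal C}\Big|\to0. \tag{A.6}$$

Now take $i,i'\in\mathcal C$. Run two stationary copies of (2) in which matched nodes of $\mathcal N(i;m')$ and $\mathcal N(i';m')$ share their Brownian motions. Let $d_j\le C$ be the $L^2$ distance between the outcome of $j$ in the first copy and that of its match in the second. For $j\in\mathcal N(i;m'-1)$, subtracting the two equations gives

$$d_j\le\frac{\kappa_1}{1-\kappa_2}\max_{l:\,w_{jl}>0}d_l+C2^{-m'}.$$

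The ratio is at most $\kappa_1/(\kappa_1+1-\kappa)$, which is bounded away from one. Iterating shows that $\max_{j\in\mathcal N(i;m+1)}d_j\to0$ as $m'\to\infty$, uniformly. Hence, for $\phi\in\mathcal T_k$ on the $m$-neighborhood, the values of $\mathcal R_u(\phi)$ at $i$ and at $i'$ differ by a quantity that vanishes uniformly as $m'\to\infty$. Sum (A.6) over the boundedly many $m'$-types and then let $m'\to\infty$. This proves (A.5).

By a diagonal argument, there are node sets $\mathcal G$ with $|\mathcal G|/N\to1$ and $\max_{j\in\mathcal G}\operatorname{res}_j(m,k)\to0$ for all $m,k$.

We will use the following observation twice. Truncating the integral and the exponential series in $\Gamma$ shows that $\Gamma$ is uniformly approximable, in operator norm, by matrices whose entries vanish beyond a fixed network distance. Let $E$ be any uniformly bounded matrix with this property. If, for every $m$, $E_{ij}\to0$ uniformly over $j\in\mathcal G$ and $i\in\mathcal N(j;m)$, then the columns indexed by $\mathcal G$ tend to zero in norm. Consequently,

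$$\|E\|_F^2=o(N). \tag{A.7}$$

*Step 2: the tail slopes vanish.* Let $a_1,a_2$ be the tail slopes of $u_1,u_2$, and put $\Pi=a_1W+a_2I_N$. Then $v(y)-\Pi y$ has bounded coordinates.

Take $j\in\mathcal G$, $i\in\mathcal N(j;m)$ and $\lambda\in\{e_i,e_j,e_i+e_j\}$. The test function $e^{\tau\lambda^\top y}$ shows that $\mathbb E_\tau[\lambda^\top v]\to0$ for each fixed $\tau$. By Lemma 2(i),

$$\mathbb E_\tau[\lambda^\top v]=\tau\lambda^\top\Pi\Gamma\lambda+O(\tau^{3/4}).$$

Since $\tau$ is arbitrarily large, $\lambda^\top\Pi\Gamma\lambda\to0$ uniformly. Polarization and (A.7) give $\|\Pi\Gamma+\Gamma\Pi^\top\|_F^2=o(N)$.

Put $X=\Gamma^{-1/2}\Pi\Gamma^{1/2}$. Because $W$ is nonnegative with zero diagonal, $\operatorname{tr}X^2=a_1^2\operatorname{tr}W^2+Na_2^2\ge0$. Hence

$$o(N)=\|X+X^\top\|_F^2=2\|X\|_F^2+2\operatorname{tr}X^2\ge c\|\Pi\|_F^2\ge cN(a_1^2/D+a_2^2).$$

Thus $a_1=a_2=0$, and $u_1,u_2$ are bounded and uniformly continuous.

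*Step 3: a relation between increments.* Fix $x,x'\in\mathbb R$. Put $\sigma_\ell=u_\ell(x)-u_\ell(x')$ and $\Lambda=\operatorname{diag}(1/\Gamma_{jj})$. For $j\in\mathcal G$ and $i\in\mathcal N(j;m)$, let

$$\lambda=e_i-(\Gamma_{ij}/\Gamma_{jj})e_j,\qquad\text{so that }(\Gamma\lambda)_j=0 .$$

Take $\chi$ from Lemma 2 with $S=\mathcal N(j;m+1)$ and $z=xe_j$. For fixed $\tau$ and $\varrho$, the test function $e^{\tau\lambda^\top y}\chi(y)$ gives

$$\mathbb E_\tau\big[\tau(\lambda^\top v)\chi+v\cdot\nabla\chi\big]\to0 .$$

The function $\lambda^\top v$ depends only on $y_S$. On the support of $\chi$, it is within $o_\varrho(1)$ of $\lambda^\top v(\tau\Gamma\lambda+xe_j)$, where $o_\varrho(1)\to0$ as $\varrho\to0$, uniformly in $\tau$. Dividing by $\tau\mathbb E_\tau\chi$ and using Lemma 2(ii) yields

$$\limsup\ \max_{i,j}\big|\lambda^\top v(\tau\Gamma\lambda+xe_j)\big|\le o_\varrho(1)+C_{m,\varrho,x}\,\tau^{-1/4}.$$

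The same holds for $x'$. Since $v$ is additive across coordinates and $(\Gamma\lambda)_j=0$, the difference between the two values is

$$\lambda^\top(\sigma_1W+\sigma_2I_N)e_j=(\sigma_1W+\sigma_2I_N-\sigma_2\Gamma\Lambda)_{ij}.$$

This depends on neither $\tau$ nor $\varrho$. Let $\tau\to\infty$ and then $\varrho\to0$. By (A.7),

$$\|\sigma_1W+\sigma_2I_N-\sigma_2\Gamma\Lambda\|_F^2=o(N)\quad\text{for all }x,x'. \tag{A.8}$$

*Step 4: conclusion.* Suppose that $u_2$ is not constant. Choose $x,x'$ with $\sigma_2\ne0$ and set $\vartheta=\sigma_1/\sigma_2$. Then $\|I_N+\vartheta W-\Gamma\Lambda\|_F^2=o(N)$. Since $\|W\|_F^2\ge N/D$, applying (A.8) to all other pairs shows that $u_1-\vartheta u_2$ is constant. Thus $v(\mathbb Y)$ equals $(I_N+\vartheta W)\mathbb U$ plus a nonrandom vector, where $\mathbb U=(u_2(Y_j))_j$.

Let $\Sigma=\operatorname{Cov}(\mathbb U)$. Proposition 1(ii) gives $\|\Sigma\|\le C$, and Lemma 1 gives $\operatorname{tr}\Sigma\ge cN$. The test functions $y_j$ and $\int_0^{y_j}u_2$ show that $\operatorname{Cov}(v_j,u_2(Y_j))\to0$ uniformly on $\mathcal G$. Therefore

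$$o(N)=\operatorname{tr}\big[\Lambda(I_N+\vartheta W)\Sigma\big]=\operatorname{tr}[\Lambda\Gamma\Lambda\Sigma]+o(N)\ge cN+o(N),$$

which is a contradiction.

So $u_2$ is constant, and by (A.8) so is $u_1$. Both vanish on the left tail, hence everywhere. Finally, the test function $y_j$ gives $Z_j^\top\eta\to0$ uniformly on $\mathcal G$, and Assumption 1(iii) gives $\eta=0$. □

For $h\in\mathcal H$, put $H(x)=\int_{-R-1}^xh_1$ and define the weak norm

$$\|h\|_*=\|H\|+\|h_2\|+|\eta|.$$

**Lemma 5.** *For $h\in\Theta-\Theta$,*

$$\|h\|_*\le C\delta_2^s\big(1+[\![\mathcal R_h]\!]\big),\qquad \|h_1\|\le C\delta_1^s\big(1+[\![\mathcal R_h]\!]\big).$$

*For $h$ in the space $\mathcal V$ of Theorem 1(ii), $\|h\|_*\le C_{\mathcal V}N^{-1/2}[\![\mathcal R_h]\!]$.*

*Proof. Step 1: the pair moments.* On each tail, $H$ and $h_2$ are polynomials of degree at most two whose coefficients are bounded by $C\|h\|_*$. Integrating by parts when $\ell=1$, we obtain

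$$\Big|\int h_\ell\,p\Big|\le C\|h\|_*\sup_z(1+|z|)^4\big(|p(z)|+|p'(z)|\big). \tag{A.9}$$

With Lemma 1, this gives

$$[\![\mathcal R_h]\!]_m\le C_m\|h\|_*. \tag{A.10}$$

Write $\langle X\rangle_j(x)=\mathbb E[X\mid Y_j=x]\,p_{\{j\}}(x)$, and define

$$\alpha_\omega=\frac1N\sum_{i,j}w_{ij}^2\langle\omega'(Y_i)\rangle_j,\qquad U_\omega=\frac1N\sum_{i,j}w_{ij}\big\langle\omega'(Y_i)\,(v_i^h-w_{ij}h_1(Y_j))\big\rangle_j,$$

$$\beta_\omega=\frac1N\sum_{i,j}w_{ij}\langle\omega(Y_i)\rangle_j,\qquad V_\omega=\frac1N\sum_{i,j}w_{ij}\big\langle\omega(Y_i)\,(v_j^h-h_2(Y_j))\big\rangle_j .$$

No expression inside $\langle\cdot\rangle_j$ involves $Y_j$. By Lemma 1 and (A.9), the functions $\alpha_\omega,\beta_\omega$ have $C^{3/2}$ norms at most $C$, and $U_\omega,V_\omega$ have $C^{3/2}$ norms at most $C\|h\|_*$. All four decay faster than any power, together with their derivatives. Also, $\alpha_1=U_1=0$, while $\alpha_{\tanh}\ge c$ and $\beta_1\ge c$ on $\mathcal I'=[-R-2,R+2]$.

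Direct calculation gives

$$\mathcal R_h(\Phi_{2,\omega,x})=K_{\delta_2}*T_\omega(x),\qquad \mathcal R_h(\Phi_{1,\omega,x})=K_{\delta_1}*T_\omega'(x), \tag{A.11}$$

where

$$T_\omega(x)=\int_{-\infty}^x(\alpha_\omega h_1+U_\omega)-\beta_\omega h_2(x)-V_\omega(x).$$

Integration by parts rewrites this as

$$T_\omega=\alpha_\omega H-\beta_\omega h_2+O_\omega,\qquad O_\omega(x)=\int_{-\infty}^x(U_\omega-\alpha_\omega'H)-V_\omega(x), \tag{A.12}$$

with $\|O_\omega\|_{H^1(\mathcal I')}\le C\|h\|_*$. Finally, if $g$ is $C$-Lipschitz on $\mathcal I'$, Young's inequality gives

$$\delta^{-1}\|K_\delta*(gp)-g\,K_\delta*p\|+\|K_\delta'*(gp)-g\,K_\delta'*p\|\le C\|p\|_{L^2(\mathcal I')}. \tag{A.13}$$

*Step 2: the weak norm.* We use the compactness–uniqueness method of elliptic theory. If the first inequality fails, there is a sequence of models and differences $h$ such that $u=h/\|h\|_*$ satisfies

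$$\delta_2^s[\![\mathcal R_u]\!]\to0,\qquad \delta_2^s\|u_\ell\|_{C^s(\mathcal I')}\to0\quad(\ell=1,2).$$

Since $\|h\|_*\le C$, we also have $\delta_2\to0$. In this step, $H,T_\omega,U_\omega,V_\omega,O_\omega$ refer to $u$.

By (A.12), (A.13) and the moment conditions on $K$, we have $\|K_{\delta_2}*T_\omega-T_\omega\|\to0$. Hence $\|T_\omega\|\to0$ by (A.11).

Pass to a subsequence along which $\eta$ converges, $O_\omega$ converges uniformly on $\mathcal I$, and $\alpha_\omega,\beta_\omega,U_\omega,V_\omega$ converge uniformly on $\mathcal I$ with their derivatives. Mark the limits by stars. Equation (A.12), first with $\omega=1$ and then with $\omega=\tanh$, gives convergence in $L^2(\mathcal I)$:

$$u_2\to u_2^*=-V_1^*/\beta_1^*,\qquad H\to H^*=(\beta_{\tanh}^*u_2^*-O_{\tanh}^*)/\alpha_{\tanh}^* .$$

So $u_2^*$ is continuously differentiable and $H^*$ is continuous. The identity $(O_\omega^*)'=U_\omega^*-(\alpha_\omega^*)'H^*-(V_\omega^*)'$ then shows that $H^*$ is continuously differentiable as well.

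Put $u_1^*=(H^*)'$. The polynomial restrictions on the two end intervals of $\mathcal I$ pass to the limit. We thus obtain $u^*\in\mathcal H$ with $u_2^*$ Lipschitz, $\|u-u^*\|_*\to0$ and $\|u^*\|_*=1$.

Since $N^{-1/2}\le\delta_2^s$, we have $[\![\mathcal R_u]\!]_m\to0$ for each $m$. By (A.10), the same holds for $u^*$. Lemma 4 gives $u^*=0$, a contradiction.

The inequality for $\mathcal V$ follows from (A.10) and Lemma 4 in the same way, because the unit sphere of $\mathcal V$ is compact.

*Step 3: the network function.* Let $\delta=\delta_1$ and $\mathcal E=\delta^s[\![\mathcal R_h]\!]+\|h\|_*$. By (A.11), for both choices of $\omega$,

$$\|K_\delta*(\alpha_\omega h_1)-K_\delta'*(\beta_\omega h_2)\|\le C\mathcal E .$$

For $\omega=1$, this bounds $\|K_\delta'*(\beta_1h_2)\|$. Applying (A.13) with $g=\beta_{\tanh}/\beta_1$ gives $\|K_\delta'*(\beta_{\tanh}h_2)\|\le C\mathcal E$. The case $\omega=\tanh$ now gives $\|K_\delta*(\alpha_{\tanh}h_1)\|\le C\mathcal E$. Using (A.13) once more,

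$$c\|h_1\|\le\|\alpha_{\tanh}h_1\|\le C\mathcal E+C\delta\|h_1\|+C\delta^s .$$

For $N\ge C$, the middle term on the right is absorbed, and the second inequality follows from Step 2 and $\delta_2\le\delta_1$. For $N<C$, it follows from $\|h_1\|\le C$. □

## B Proof of Main Theorems

### B.1 Proof of Proposition 1

The Jacobian of $b$ has diagonal entries at most $\kappa_2-1$ and off-diagonal entries bounded in absolute value by $\kappa_1w_{ij}$. Over a time span $t$, the derivative of the solution with respect to its initial state is therefore dominated entrywise by $e^{(\kappa_2-1)t}e^{\kappa_1tW}$. So is $e^{tM}$. The dominating matrix has

$$\text{row sums at most }e^{-(1-\kappa)t}\quad\text{and operator norm at most }De^{-(1-\kappa)t}. \tag{B.1}$$

Solutions driven by the same noise thus merge exponentially fast. Letting the starting time tend to $-\infty$ gives the unique stationary solution.

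The vector $b(y)-My$ has coordinates bounded by $C$. Variation of constants and (B.1) give $\max_i|Y_i-G_i|\le C$ and $\|\Gamma\|\le C$. Evaluating $M\Gamma+\Gamma M^\top=-2I_N$ at a unit eigenvector of $\Gamma$ shows that every eigenvalue is at least $1/\|M\|\ge c$. This proves (i).

By (B.1), the Malliavin derivative of $\mathbb Y_0$ at time $-t$ has operator norm at most $\sqrt2De^{-(1-\kappa)t}$. The Gaussian Poincaré inequality on Wiener space gives (ii), with constant $D^2/(1-\kappa)$, for smooth $F$. The general case follows by approximation, since $\pi_\theta$ has a density by ellipticity. □

### B.2 Proof of Theorem 1

Let $\mathcal D=\sup_{\theta'\in\Theta}[\![\widehat{\mathcal M}_{\theta'}-\mathcal R_{\theta'-\theta}]\!]$. By (3),

$$[\![\mathcal R_{\widehat\theta-\theta}]\!]\le[\![\widehat{\mathcal M}_{\widehat\theta}]\!]+\mathcal D\le[\![\widehat{\mathcal M}_\theta]\!]+\mathcal D\le2\mathcal D .$$

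Lemma 3 gives $\mathbb E\mathcal D^2\le C$, and Lemma 5 with $h=\widehat\theta-\theta$ proves (i). The same display holds for the restricted estimator. Since all norms on $\mathcal V$ are equivalent, the last statement of Lemma 5 proves (ii). □

### B.3 Proof of Theorem 2

Set $\gamma=0$ and let $\pi_0=N(0,I_N)$. Fix a nonzero $\varphi\in C_c^\infty(0,1)$. For $\sigma\in\mathbb R^J$, put

$$\varphi_\sigma(y)=\sum_{k=1}^J\sigma_k\varphi(Jy-k+1).$$

For $J\ge8$, the Varshamov–Gilbert bound gives a set $\mathcal S\subset\{0,1\}^J$ of at least $2^{J/8}$ points at pairwise Hamming distance at least $J/8$. We use Fano's inequality in the following form (see Tsybakov, 2009, Chapter 2). If laws indexed by $\mathcal S$ have Kullback–Leibler divergence at most $\frac14\log|\mathcal S|$ from $\pi_0$, then for large $J$ every estimator of the index has maximal error probability at least $1/2$.

*The momentum function.* Take $J=\lceil N^{1/(2s+3)}\rceil$, $q=c_0J^{-s-1}\varphi_\sigma$, $f_2=q'$ and $f_1=0$. For small $c_0$, these parameters lie in $\Theta$ and are separated by $cc_0J^{-s}$. The outcomes are i.i.d. with density proportional to $e^{-y^2/2+q(y)}$. The divergence from $\pi_0$ is at most $CN\|q\|_\infty^2\le Cc_0^2J$, so Fano's inequality gives the bound.

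*The network function.* Take $J=\lceil N^{1/(2s+5)}\rceil$ and

$$q=c_0J^{-s-2}\varphi_\sigma,\qquad f_1(y)=q''(y)-yq'(y)-q(y),\qquad f_2=0 .$$

For small $c_0$ and large $J$, these parameters lie in $\Theta$ and are separated by $cc_0J^{-s}$. We approximate $\pi_\theta$ by the explicit law

$$\tilde\pi\propto e^{-|y|^2/2+Q(y)},\qquad Q(y)=-\sum_{i,j}w_{ij}y_iq(y_j).$$

Define the antisymmetric matrix $\Omega_{ij}=w_{ij}q'(y_j)-w_{ji}q'(y_i)$. As in Ma et al. (2015), the drift

$$\tilde b_i=\partial_i\log\tilde\pi+\tilde\pi^{-1}\sum_j\partial_j(\tilde\pi\,\Omega_{ij})$$

preserves $\tilde\pi$, because $\sum_{i,j}\partial_i\partial_j(\tilde\pi\Omega_{ij})=0$. Expanding the derivatives gives the exact identity $\tilde b=b^\theta+\Omega\nabla Q$.

We have $\|\Omega\|\le CJ^{-s-1}$ and $|\nabla Q|\le CJ^{-s-1}(\sqrt N+|y|)$. The identity $\int y^\top(y-\nabla Q)\,d\tilde\pi=N$ then gives $\int|y|^2d\tilde\pi\le CN$. Consequently,

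$$\int|\tilde b-b^\theta|\,d\tilde\pi\le C\sqrt NJ^{-2s-2}\le CJ^{1/2-s}. \tag{B.2}$$

Let $P_t$ be the semigroup of (2), and take $\phi\in C_c^\infty$ with $|\phi|\le1$. By (B.1), $|\nabla P_t\phi|\le De^{-(1-\kappa)t'}P_{t'}|\nabla P_{t-t'}\phi|$ for $0\le t'\le t$. Hence

$$1\ge P_t\phi^2-(P_t\phi)^2=2\int_0^tP_{t'}|\nabla P_{t-t'}\phi|^2dt'\ge\frac2{D^2}|\nabla P_t\phi|^2\int_0^te^{2(1-\kappa)t'}dt' .$$

It follows that $\int_0^\infty\sup|\nabla P_t\phi|\,dt\le C$. Moreover,

$$\int\phi\,d\pi_\theta-\int\phi\,d\tilde\pi=\int_0^\infty\!\!\int(b^\theta-\tilde b)\cdot\nabla P_t\phi\,d\tilde\pi\,dt .$$

With (B.2), this shows that the total variation distance between $\pi_\theta$ and $\tilde\pi$ tends to zero, uniformly in $\sigma$.

It remains to bound the divergence of $\tilde\pi$ from $\pi_0$. The function $A(t)=\log\int e^{tQ}d\pi_0$ is convex with $A(0)=A'(0)=0$. The divergence is therefore $A'(1)-A(1)\le A(2)$.

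Color the nodes with $D+1$ colors so that linked nodes differ, and split $Q$ according to the color of $i$. Under $\pi_0$ and given the other colors, each part is centered normal, with variance at most $\|q\|_\infty^2$ times the size of its color class. Hölder's inequality gives

$$A(2)\le2(D+1)N\|q\|_\infty^2\le Cc_0^2J .$$

For small $c_0$, Fano's inequality applies to the laws $\tilde\pi$. The total variation bound transfers its conclusion to the laws $\pi_\theta$, with error probability at least $1/4$. □

### B.4 Proof of Theorem 3

Let $n=\lceil\log N\rceil$ and $J=n^2+1$. For $|\sigma|=1$, put $f_\sigma=c_0J^{-s}\varphi_\sigma$. Choose $c_0$ so that $(f_\sigma,0,0)\in\Theta$, $|f_\sigma|\le1$ and $|f_\sigma'|\le1/2$.

By the Borsuk–Ulam theorem, some $f=f_\sigma$ shares with $-f$ the $n^2$ integrals

$$\int f(y)^a\,y^k\,e^{-y^2/2}dy,\qquad 1\le a\le n,\quad 0\le k<n.$$

Let $X\sim N(\mu,1)$ with $|\mu|\le1$. Expanding $e^{\mu y}$ on $[0,1]$ shows that the first $n$ moments of $f(X)$ and $-f(X)$ differ by at most $C/n!$.

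Let $P_\pm$ and $\pi_\pm$ be the transition kernels and stationary laws of (1) with network functions $\pm f$. Under $\pi_+$, the state is a mixture of laws $N(\mu,I_N)$ with $\max_i|\mu_i|\le1$.

For measurable $|\phi|\le1$, put $F(x)=\mathbb E\phi(Wx+\epsilon)$ with $\epsilon\sim N(0,I_N)$. Since $|We_j|^2\le D$, Gaussian integration by parts gives $|\partial_j^aF|\le D^{a/2}\sqrt{a!}$. Given $\mu$, replace $f(Y_j)$ by $-f(Y_j)$ in the argument of $F$, one coordinate at a time, and expand to order $n$ in that coordinate. This yields

$$\|\pi_+-\pi_+P_-\|_{TV}=\|\pi_+P_+-\pi_+P_-\|_{TV}\le NC^n/\sqrt{n!}\le N^{-1}$$

for large $N$.

Now couple two $P_-$ chains with the same errors for $t-1$ steps and compare the final Gaussian step. This gives $\|\pi_+P_-^t-\pi_-\|_{TV}\le C\sqrt N\,2^{-t}$. With $t=2n$,

$$\|\pi_+-\pi_-\|_{TV}\le2n/N+C\sqrt N\,4^{-n}\to0 .$$

The two network functions are at squared distance $4\|f\|^2\ge cJ^{-2s-1}\ge c(\log N)^{-4s-2}$. Le Cam's two-point bound completes the proof. □
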